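# ON THE LARGEST SAFE STEP OF NEWTON'S METHOD FOR A SUM OF SQUARE ROOTS SUBJECT TO LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1.** Let $f$ be a concave function with gradient $g(x)$ and negative definite Hessian $-F(x)$. Newton's method with a constant step $\tau$, $0<\tau\le1$, passes from $x$ to
$$x+\tau F(x)^{-1}g(x).\tag{1}$$
If the maximum is sought on a polyhedron $\mathscr X$, the point (1) may be infeasible. It can then be projected onto $\mathscr X$ in the norm $\|e\|_x=(e^TF(x)e)^{1/2}$. This gives the scheme
$$x_{k+1}=N(x_k),\qquad N(x)=\arg\max_{y\in\mathscr X}\Big\{\tau g(x)^T(y-x)-\tfrac12\|y-x\|_x^2\Big\},\tag{2}$$
which for $\tau=1$ is the constrained Newton method of Levitin and Polyak [8].

We shall study it for the problem to which Hájek [3] reduced a question of optimal sampling, namely the maximization of
$$f(p)=\sum_{h=1}^H\Big(\sum_{j=1}^Ja_{jh}p_j\Big)^{1/2}\quad\text{on}\quad\mathscr P_J=\Big\{p\ge0:\ \sum_{j=1}^Jp_j=1\Big\}.\tag{3}$$
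Throughout, the $a_{jh}$ are positive, $f$ is strictly concave on $\mathscr P_J$, and $H$ is arbitrary.

Hájek proposed (1) with $\tau=1$ and a special rule for infeasible points. Žáčková [11, Sect. 6] proved convergence for $J=2$, where this rule agrees with (2). Her proof covers every function of one variable with a continuous, negative and concave second derivative. For $J=3$ she found an example in which Hájek's rule stops at a non-optimal vertex. That failure is caused by the rule itself, since the only fixed point of (2) is the solution. It therefore remains to find out how far her convergence theorem extends when the boundary is treated properly.

We show that the largest step up to which (2) is safe for all problems (3) is $\frac12+2^{-\Theta(J)}$ as $J\to\infty$. More precisely (Theorem 4):

* If $\tau\le\frac12+2^{-6J-6}$, then (2) converges for every problem (3) and every starting point.
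* If $\frac12+7J\,2^{-J/2}\le\tau\le1$, then (2) has an attracting cycle for an open set of coefficients. There is also a problem on which (1) cycles in the interior of the simplex, so that no treatment of infeasible points can help.

For $\tau=1$ we obtain attracting cycles for all $J\ge7$, and interior cycles, which are cycles of Hájek's own method, for all $J\ge12$. For sums of square roots of positive affine functions on plane $n$-gons, the safe excess over $\frac12$ lies between constant multiples of $n^{-2}$ and $n^{-1}\ln n$.

Global convergence of methods like (2) is known when a line search is added [7]. For constant steps, the closest results known to us are those of Karimireddy, Stich and Jaggi [6]. Their step is limited by a ratio of Hessians at different points, which for (3) depends on the coefficients. The easy range $\tau\le\frac12$ rests on a minorizing parabola fitted at zero, an idea found in [2]. Counterexamples to Newton's method are often built by prescribing the iterates and then fitting a function [4], [9]. Here the function must have the form (3), and the period must be exponential in $J$. For the latter we use the reflections of Ben-Tal and Nemirovski [1] (see also [5]).

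Convergence is proved in Sections 2 and 3, and the cycles are constructed in Sections 4 and 5. Section 6 combines the bounds, and Section 7 treats the unit step.

**2.** (A) Let $\mathscr X=\{x\in E_m:\lambda_j(x)\ge0\text{ for all }j\}$, with finitely many affine $\lambda_j$, be bounded and have an interior point. Let $M$ be the number of its nonempty faces, $\mathscr X$ included.

(B) Let $f=\sum_h\ell_h^{1/2}$, where the $\ell_h$ are finitely many affine functions, positive on $\mathscr X$, whose gradients span $E_m$.

Positive weights can be absorbed in the $\ell_h$. Problem (3) is the case of a simplex, with $m=J-1$ and $M=2^J-1$. Under (B), $F(x)$ is positive definite, and $N(x)$ depends continuously on $x$ and on the coefficients of $f$. Put
$$R_f(x,y)=\tau\nabla f(x)+\nabla^2f(x)(y-x).$$
This vector is linear in $f$. For $x,y\in\mathscr X$,
$$y=N(x)\iff R_f(x,y)^T(v-y)\le0\quad\text{for all }v\in\mathscr X.\tag{4}$$
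In particular, the maximum point $x^*$ is the only fixed point of $N$.

For $x,y\in\mathscr X$ write $z_h=\ell_h(x)^{1/2}$ and $\rho_h=(\ell_h(y)/\ell_h(x))^{1/2}$. Let $D(x,y)=f(x)+g(x)^T(y-x)-f(y)$. Direct computation gives
$$D(x,y)=\tfrac12\sum z_h(\rho_h-1)^2,\quad D(y,x)=\tfrac12\sum\frac{z_h(\rho_h-1)^2}{\rho_h},\quad\|y-x\|_x^2=\tfrac14\sum z_h(\rho_h^2-1)^2.\tag{5}$$
We also use the functions $\zeta_h=\ell_h^{1/4}$ and the metric $d$ given by
$$d(x,y)^2=\sum(\zeta_h(y)-\zeta_h(x))^2=\sum z_h(\sqrt{\rho_h}-1)^2\le2D(x,y).\tag{6}$$

Call a point a *face maximum* if it maximizes $f$ on some face of $\mathscr X$. There are at most $M$ such points. The first lemma says that a point which admits little local improvement is near one of them, whatever the coefficients of $f$. Put
$$\Gamma(x)=\max\{f(y)-f(x):\ y\in\mathscr X,\ 2x-y\in\mathscr X\}.\tag{7}$$

**Lemma 1.** *If $x$ lies in a face of dimension $e$, then there is a face maximum $\bar x$ with*
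$$d(x,\bar x)\le2(4^e-1)\,\Gamma(x)^{1/2}.$$

Proof. We use induction on $e$. For $e=0$ take $\bar x=x$. Let $x$ lie in a face $\mathscr F$ of dimension $e\ge1$, let $y$ attain the maximum $\Gamma=\Gamma(x)$ in (7), and put $x'=2x-y$. Both $y$ and $x'$ lie in $\mathscr F$. Optimality of $y$ gives $g(y)^T(x-y)\le0$, so $D(y,x)\le\Gamma$.

If $x'$ is relatively interior to $\mathscr F$, all points of $\mathscr F$ near $y$ are admissible in (7). Then $y$ maximizes $f$ on $\mathscr F$, and $d(x,y)^2\le2D(y,x)\le2\Gamma$, which suffices.

Otherwise $x'$ lies in a face of smaller dimension. The ratios $\rho_h,\rho_h'$ belonging to $y,x'$ satisfy $\rho_h^2+\rho_h'^2=2$. Hence $\rho_h\le\sqrt2$ and $|\rho_h'-1|\le(1+\sqrt2)|\rho_h-1|$. By (5) and (6),
$$D(x,y)\le\sqrt2\,\Gamma,\qquad D(x,x')\le9\Gamma,\qquad d(x,x')\le5\Gamma^{1/2}.$$
It follows that
$$f(x')=2f(x)-f(y)-D(x,y)-D(x,x')\ge f(x)-13\Gamma.$$
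If $v$ is admissible for $\Gamma(x')$, then $0\le\lambda_j(v)\le2\lambda_j(x')\le4\lambda_j(x)$ for all $j$. So $(2x+v)/3$ is admissible for $\Gamma(x)$, and concavity gives $f(v)-f(x)\le3\Gamma$. Thus $\Gamma(x')\le16\Gamma$. The induction hypothesis, applied to $x'$, yields a face maximum with
$$d(x,\bar x)\le\big(5+8(4^{e-1}-1)\big)\Gamma^{1/2}\le2(4^e-1)\Gamma^{1/2}.\qquad\square$$

**3.** Let us examine one step of (2). Let $y=N(x)$, let $z_h,\rho_h$ refer to this pair, and put
$$G=g(x)^T(y-x),\qquad W=2\tau G-D(x,y),\qquad Z=\sum_{h:\ \rho_h\le1/4}z_h.$$

**Lemma 2.** *If $y\ne x$, then $G>0$. Further,*
$$f(y)-f(x)=W-(2\tau-1)G,\qquad W\ge\sum z_h\rho_h(\rho_h-1)^2.\tag{8}$$
*For $\frac12\le\tau\le1$ we also have*
$$G\le3W+\tfrac12Z,\qquad\Gamma(x)\le3G.\tag{9}$$

Proof. Taking $v=x$ in (4) gives $\tau G\ge\|y-x\|_x^2$, hence the first assertion. The equality in (8) follows from the definitions. By (5),
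$$W\ge2\|y-x\|_x^2-D(x,y)=\tfrac12\sum z_h(\rho_h-1)^2\rho_h(\rho_h+2),$$
which gives the inequality in (8).

Splitting the sum for $D(x,y)$ at $\rho_h=\frac14$, we get $D(x,y)\le\frac12Z+2W$. Since $G\le2\tau G=W+D(x,y)$, the first part of (9) follows.

Let $x+e$ attain the maximum in (7). Its ratios are at most $\sqrt2$, so $\|e\|_x^2\le3D(x,x+e)$ by (5). Thus $\Gamma(x)\le g(x)^Te-\frac13\|e\|_x^2$. At the feasible point $x+\frac23\tau e$, the function maximized in (2) is therefore at least $\frac23\tau^2\Gamma(x)$. Its maximum is at most $\tau G$, and the second part of (9) follows. $\square$

For $\tau>\frac12$ the value of $f$ may decrease. By (8) and (9), when $\tau$ is near $\frac12$ this requires some $\ell_h$ to fall sharply. Before it can fall from the same level again, it must rise through values which it takes at no face maximum. The next proof shows that this rise makes up for the loss.

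**Theorem 1.** *Let* (A), (B) *hold and let*
$$0<\tau<\tfrac12+2^{-4m-10}M^{-2}.$$
*Then the sequence* (2) *converges to $x^*$ for every $x_0\in\mathscr X$.*

Proof. It suffices to find a continuous function $L$ on $\mathscr X$ such that $L(N(x))>L(x)$ whenever $N(x)\ne x$. Every accumulation point of (2) is then a fixed point, and so equals $x^*$. For $\tau\le\frac12$ we can take $L=f$, by (8).

Let $\tau>\frac12$ and $\Lambda=4^{m+1}$. Let $V_h$ be the set of values of $\zeta_h$ at the face maxima, so that $|V_h|\le M$. Lemma 1 and (9) give
$$\sum_h\operatorname{dist}(\zeta_h(x),V_h)^2\le\Lambda^2G.\tag{10}$$
Following a device known from the theory of phase transitions [10], put
$$\Phi(x)=\sum_h\int_0^{\zeta_h(x)}\operatorname{dist}(s,V_h)\,ds.$$
We estimate $\Phi(y)-\Phi(x)$ term by term.

a) The set where $\operatorname{dist}(s,V_h)\le u$ has measure at most $2Mu$. So the integral of this distance over an interval of length $l$ is at least
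$$\int_0^{l/(2M)}(l-2Mu)\,du=\frac{l^2}{4M}.$$
If $\rho_h\le\frac14$, then $\zeta_h(y)\le\frac12\zeta_h(x)$, and the $h$-th term decreases by at least $z_h/(16M)$.

b) The terms with $\frac14<\rho_h\le1$ do not increase.

c) If $\rho_h>1$, put $\Delta_h=\zeta_h(y)-\zeta_h(x)$. The term increases by at most $\Delta_h\operatorname{dist}(\zeta_h(x),V_h)+\frac12\Delta_h^2$. Moreover $\Delta_h^2\le\frac14z_h(\rho_h-1)^2$, so the sum of these $\Delta_h^2$ is at most $\frac14W$ by (8).

With (10) and the Cauchy inequality we obtain
$$\Phi(y)-\Phi(x)\le-\frac Z{16M}+\frac\Lambda2\sqrt{GW}+\frac W8.$$
Here $Z\ge2G-6W$ by (9), and $\frac\Lambda2\sqrt{GW}\le\frac G{16M}+M\Lambda^2W$. Consequently
$$\Phi(y)-\Phi(x)\le-\frac G{16M}+2M\Lambda^2W.$$
For $L=f-\Phi/(2M\Lambda^2)$, relation (8) now gives
$$L(y)-L(x)\ge\Big(\frac1{32M^2\Lambda^2}-(2\tau-1)\Big)G.$$
The bracket is positive by the assumption on $\tau$. $\square$

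**4.** We turn to the examples. A cycle of (2) will be called

* *interior* if its points are interior to $\mathscr X$, so that it is also a cycle of (1);
* *attracting* if every sequence which starts near it in $\mathscr X$ approaches it.

An attracting cycle is *persistent* if there is still an attracting cycle of the same period after every sufficiently small change of the coefficients of $f$.

Let $\mathscr Q\subset E_m$ be a polytope with an interior point, and let $v_0,\dots,v_{n-1}$ be all its vertices, with indices taken modulo $n$. Let $\varphi$ be the sum of an affine function and of square roots of affine functions positive on $\mathscr Q$. Put $R_i=R_\varphi(v_i,v_{i+1})$ and consider the conditions
$$R_i^T(v_k-v_i)>0\quad\text{for all }k\ne i,\tag{11}$$
$$R_{n-1}^T(v_k-v_0)<0\quad\text{for all }k\ne0.\tag{12}$$

**Lemma 3.** (i) *If* (11) *holds for all $i$, then some $f$ satisfying* (B) *on $\mathscr Q$ has an interior cycle of period $n$.*

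(ii) *If* (11) *holds for $i\le n-2$ and* (12) *holds, then some $f$ satisfying* (B) *on $\mathscr Q$ has a persistent attracting cycle of period $n$.*

Proof. Replace the affine part $a(x)$ of $\varphi$ by $2K(K^2+a(x))^{1/2}$. As $K\to\infty$, its gradient tends to $\nabla a$ and its Hessian to zero. The conditions are strict, so we may suppose that $\varphi$ is a sum of roots.

Let $I$ be the set of indices for which (11) is assumed. For $i\in I$, the vector $R_i$ lies in the open cone
$$\{u:\ u^T(v_k-v_i)>0\text{ for all }k\ne i\}.$$
Hence $R_i=\sum_{j=1}^mu_{ij}$ for some linearly independent vectors $u_{ij}$ of this cone. For $\eta>0$ put
$$\chi_{ij}(x)=\frac{4\eta^{3/2}}{u_{ij}^T(v_{i+1}-v_i)}\big(u_{ij}^T(x-v_i)+\eta\big)^{1/2}.$$
The radicand is positive on $\mathscr Q$. As $\eta\to0$,
$$R_{\chi_{ij}}(v_i,v_{i+1})=\Big(\frac{2\tau\eta}{u_{ij}^T(v_{i+1}-v_i)}-1\Big)u_{ij}\to-u_{ij},$$
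while $R_{\chi_{ij}}(v_k,v_{k+1})\to0$ for $k\ne i$.

Let $f_w=\varphi+\sum w_{ij}\chi_{ij}$, and consider the square linear system
$$R_{f_w}(x_i,x_{i+1})=0,\qquad i\in I,\tag{13}$$
for the weights $w_{ij}$, at first with $x_i=v_i$. Its limit as $\eta\to0$ is nonsingular and has the solution $w_{ij}=1$. Fix $\eta$ so small that (13) is nonsingular, its solution is positive and, in case (ii), $f_w$ satisfies (12).

Now move the points $x_i$ slightly into the interior of $\mathscr Q$, except that in case (ii) we keep $x_0=v_0$. The system (13) remains nonsingular with a positive solution $w$, and $f_w$ satisfies (B). By (4), $N(x_i)=x_{i+1}$ for $i\in I$. This proves (i).

In case (ii) we also have
$$R_{f_w}(x_{n-1},v_0)^T(v_k-v_0)<0\quad\text{for }k\ne0.\tag{14}$$
These inequalities survive small changes of $x_{n-1}$ and of the coefficients. Thus $N=v_0$ near $x_{n-1}$, and by continuity $N^n=v_0$ near $v_0$, also for the changed coefficients. $\square$

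**Lemma 4.** *In Lemma 3, let $\mathscr Q$ have at most $J$ facets, and in case* (ii) *let $v_0$ lie on exactly $m$ of them. Then the same conclusions hold for a problem* (3) *on $\mathscr P_J$.*

Proof. Describe $\mathscr Q$ by $\lambda_1,\dots,\lambda_J\ge0$, with one function for each facet and positive constants for the remaining indices. As $\mathscr Q$ is bounded, we can rescale these functions so that $\sum\lambda_j=1$. The map $x\mapsto(\lambda_j(x))_j$ then identifies $\mathscr Q$ with a section of $\mathscr P_J$, and takes interior points to points with positive coordinates. Choose affine coordinates $p=(x,\xi)$ on the hyperplane $\sum p_j=1$ so that the section is given by $\xi=0$, and so that all $|\xi_l|<1$ on $\mathscr P_J$.

By Farkas' lemma, an affine function $\ell$ positive on $\mathscr Q$ equals $\min_{\mathscr Q}\ell+\sum c_j\lambda_j$ with $c_j\ge0$. It is therefore the restriction of a linear form in $p$ with positive coefficients. Extend in this way all radicands of the function $f_w$ of the preceding proof. For $\sigma>0$ put
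$$f=f_w+\sigma^{-1}\sum_l\psi(\xi_l),\qquad\psi(t)=2\sqrt{1+t}+2\sqrt{1-t}.\tag{15}$$
This function has the form (3) and satisfies (B). Note that $\psi'(0)=0$ and $\psi''(0)=-1$. Below, $\psi'$ and $\psi''$ act componentwise, and $R^x,R^\xi$ are the two blocks of $R_{f_w}$.

(i) We seek the cycle in the form $p^i=(x_i,\sigma y_i)$, with unknowns $w$ and $y_i$. The equations $R_f(p^i,p^{i+1})=0$ read
$$R^x(p^i,p^{i+1})=0,\qquad R^\xi(p^i,p^{i+1})+\tau\frac{\psi'(\sigma y_i)}\sigma+\psi''(\sigma y_i)(y_{i+1}-y_i)=0.$$
They extend smoothly to $\sigma=0$. There the first group is (13) and does not contain the $y_i$. The second group becomes
$$y_{i+1}-(1-\tau)y_i=R^\xi\big((x_i,0),(x_{i+1},0)\big),$$
a cyclic system which is nonsingular because $|1-\tau|<1$. The implicit function theorem gives a solution for small $\sigma>0$. Its weights are positive and its points $p^i$ are interior.

(ii) Keep $w$ fixed. For $p=(x,\xi)$ near $(x_i,0)$, consider the following system for $p'=(x',\xi')$ and multipliers $\mu_j$:
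$$\begin{aligned}&R^x(p,p')+\sum_{j\in S}\mu_j\nabla_xp_j=0,\qquad p'_j=0\quad(j\in S),\\&\sigma\Big(R^\xi(p,p')+\sum_{j\in S}\mu_j\nabla_\xi p_j\Big)+\tau\psi'(\xi)+\psi''(\xi)(\xi'-\xi)=0.\end{aligned}\tag{16}$$
Here $S$ is empty for $i\le n-2$, and for $i=n-1$ it indexes the $m$ facets through $v_0$.

At $\sigma=0$, $p=(x_i,0)$, the system is solved by $p'=(x_{i+1},0)$, with all $\mu_j>0$ by (14). Its Jacobian with respect to the unknowns is nonsingular there. Indeed, at $\sigma=0$ the last line gives
$$\xi'=\xi-\tau\psi'(\xi)/\psi''(\xi).$$
For empty $S$, the first equation then determines $x'$, because $\nabla^2_{xx}f_w$ is negative definite. For $i=n-1$, the vectors $\nabla_xp_j$, $j\in S$, form a basis. So the equations $p_j'=0$ determine $x'$ from $\xi'$, and the first equation determines $\mu$.

Thus $p'$ is a smooth function of $(p,\sigma)$. For small $\sigma>0$ and feasible $p$ near $(x_i,0)$, the point $p'$ is feasible and the multipliers are positive. Then (16) are the Kuhn–Tucker conditions for (2), and $p'=N(p)$.

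Let $\Pi_\sigma$ be the composition of these $n$ maps. The map $\Pi_0$ fixes $(v_0,0)$ and depends on $\xi$ only, and its derivative there has no eigenvalues other than $0$ and $(1-\tau)^n$. For small $\sigma>0$, the map $\Pi_\sigma$ therefore has a fixed point nearby at which its derivative has spectral radius less than one. This point is feasible, being a value of the last map, and it yields an attracting cycle.

Finally fix $\sigma$. The Kuhn–Tucker systems are nonsingular, their multipliers and inactive coordinates are positive, and the spectral radius is less than one. By the implicit function theorem, all this survives small changes of the $a_{jh}$. $\square$

**5.** It remains to find $\mathscr Q$ and $\varphi$. We shall say that a polytope has *type* $(n,q)$, where $q>1$, if it has exactly $n$ vertices and there are affine functions with the values $q^k$ and $q^{2k}$, respectively, at $v_k$, $0\le k<n$. The polygon with vertices $(q^k,q^{2k})$ is an example. A hyperbolic version of the construction in [1], [5] gives one with few facets.

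**Lemma 5.** *For $n=3\cdot2^r$ and any $q>1$, there is a simple polytope of type $(n,q)$ in $E_{r+2}$ with $2r+3$ facets.*

Proof. Put $\theta=\ln q$. We first construct a simple polytope whose vertices are labelled by $t=-\frac{n-1}2,\dots,\frac{n-1}2$ in unit steps, together with affine functions $C,S$ whose values there are $\cosh\theta t$ and $\sinh\theta t$. For $n=3$ any triangle will do.

Given such a polytope $\mathscr R$ for $n$, put
$$C'=C\cosh\tfrac{\theta n}2+S\sinh\tfrac{\theta n}2,\qquad S'=S\cosh\tfrac{\theta n}2+C\sinh\tfrac{\theta n}2.$$
Their values at the vertices are the hyperbolic cosine and sine of $\theta(t+\frac n2)>0$. Thus $S'>0$ on $\mathscr R$, and
$$\{(x,s):\ x\in\mathscr R,\ |s|\le S'(x)\}$$
is combinatorially a prism over $\mathscr R$. It is simple and has two more facets. Its $2n$ vertices, labelled by $\pm(t+\frac n2)$, and the functions $C'(x)$ and $s$ complete the induction step.

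Finally, $U=C-S$ is positive on the polytope, with values $q^{-t}$ at the vertices. Place the origin in the polytope and apply the projective map $x\mapsto x/U(x)$, which preserves the face structure. In the new coordinates $1/U$ and $(C+S)/U$ are affine. Their values are $q^t$ and $q^{2t}$, so constant multiples of them are the required functions. $\square$

For $0<\varepsilon<1<q$ put
$$A=2\tau+1-q^2,\qquad B=2\tau+1-\varepsilon^2.\tag{17}$$
Let $T$ and $Y>0$ be affine, let $1\le\kappa<q$, and put
$$\varphi_{T,Y}=4\sqrt Y-\frac{(1+\kappa)A}\tau\,T.$$
If $(T,Y)$ takes the values $(t,t^2)$, $(t',t'^2)$, $(s,s^2)$ at $x,x',v$, with $t>0$, then
$$R_{\varphi_{T,Y}}(x,x')^T(v-x)=(s-t)\Big[\Big(2\tau+1-\frac{t'^2}{t^2}\Big)\frac{s+t}t-(1+\kappa)A\Big].$$
In our cycles $t$ rises from $\varepsilon$ to $1$ by factors $q$, and then falls back in one step. For these two kinds of step the last expression equals
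$$A(s-t)(s-\kappa t)/t\qquad\text{if }t'=qt,\tag{18}$$
$$(1-s)\big[(1+\kappa)A-(1+s)B\big]\qquad\text{if }t=1,\ t'=\varepsilon.\tag{19}$$

**Theorem 2.** *Let $n\ge3$, $q>1$, $\varepsilon=q^{1-n}$ and $1\le\kappa<q$. Suppose that*
$$(1+\kappa)A>(1+\varepsilon)B.\tag{20}$$
*Then* (2) *has a persistent attracting cycle of period $n$ for some plane $n$-gon and some $f$ satisfying* (B). *If $n=3\cdot2^r$, the same holds for some problem* (3), *for every $J\ge2r+3$.*

Proof. Take a polytope of type $(n,q)$, and affine functions with $T(v_k)=t_k=\varepsilon q^k$ and $Y(v_k)=t_k^2$. Let $\varphi=\varphi_{T,Y}$.

By (20), $A>0$. No $t_k$ with $k\ne i$ lies in $[t_i,\kappa t_i]$, so (18) gives (11) for $i\le n-2$. The function (19) is strictly convex in $s$, vanishes at $s=1$, and is positive at $s=\varepsilon$ by (20). Its only maximum point on $[\varepsilon,1]$ is therefore $\varepsilon$, which gives (12).

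Apply Lemma 3 to the polygon, and Lemma 4 to the polytope of Lemma 5. $\square$

In this example the falling step is stopped by the boundary. To avoid this, we add a second copy of the function, with a small weight, which runs one step ahead of the first.

**Theorem 3.** *Let $n\ge3$, $q>1$, $\varepsilon=q^{-n}$, $\beta=1-1/q$ and $\gamma=2A/B-1$. Suppose that*
$$\varepsilon\le\beta\gamma.\tag{21}$$
*Then there is an interior cycle of period $n+1$ for some pyramid in $E_3$ and some $f$ satisfying* (B). *If $n=3\cdot2^r$, the same holds for some problem* (3), *for every $J\ge2r+4$.*

Proof. By (21), $\gamma>\varepsilon$, so $2A>B>0$. Let $\mathscr Q$ be a pyramid with apex $v_n$ over a polytope of type $(n,q)$. It has one facet more than its base. Put $t_k=\varepsilon q^k$ for $0\le k\le n$, and take indices modulo $n+1$.

An affine function on the base can be extended with any value at the apex. So there are affine functions $T,Y,T',Y'$ with the values $t_k,\ t_k^2,\ t_{k+1},\ t_{k+1}^2$ at $v_k$. Take $\kappa=1$ and
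$$\varphi=\varphi_{T,Y}+\omega\,\varphi_{T',Y'},\qquad\omega=\beta A/B.$$
By (18) and (19), $R_i^T(v_k-v_i)=s_{ik}+\omega s_{i+1,k+1}$, where
$$s_{ik}=A(t_k-t_i)^2/t_i\quad(i<n),\qquad s_{nk}=B(1-t_k)(\gamma-t_k).$$
We verify (11), so let $k\ne i$.

1. If $i\le n-2$, or if $i=n-1$ and $k=n$, both terms are positive.

2. Let $i=n-1$, $k\le n-2$ and $t=t_{k+1}$. Then $t\le1/q$ and $1-t\ge\beta$, so
$$s_{n-1,k}=A(1-t)^2/q\ge\beta At(1-t)=\omega Bt(1-t)>-\omega s_{n,k+1}.$$

3. Let $i=n$ and $t=t_k$. The term $s_{0,k+1}=A(qt-\varepsilon)^2/\varepsilon$ is positive, and $s_{nk}\ge0$ if $t\le\gamma$. If $t>\gamma$, then (21) gives $qt-\varepsilon>t$, and
$$\omega s_{0,k+1}>\frac{\beta A^2t^2}{B\varepsilon}\ge\frac{A^2t^2}{B\gamma}>\frac{Bt^2}{4\gamma}\ge B(t-\gamma)>-s_{nk}.$$

Part (i) of Lemmas 3 and 4 now applies, the base being the polygon or the polytope of Lemma 5. $\square$

**6.** We can now compare the two bounds.

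**Theorem 4.** *Let $0<\tau\le1$ and $\delta=\tau-\frac12$.*

(i) *Let $J\ge2$. If $\delta\le2^{-6J-6}$, then* (2) *converges to the solution of every problem* (3) *from every starting point. If $\delta\ge7J\,2^{-J/2}$, then some problem* (3) *has a persistent attracting cycle, and some problem* (3) *has an interior cycle.*

(ii) *Let $n\ge3$. If $\delta<2^{-18}(2n+1)^{-2}$, then* (2) *converges to the solution on every convex $n$-gon, for every $f$ satisfying* (B) *and every starting point. If $\delta\ge10n^{-1}\ln n$, then some such problem has a persistent attracting cycle.*

Proof. The assertions on convergence follow from Theorem 1, with $m=J-1$, $M<2^J$ and with $m=2$, $M=2n+1$.

Let $0<\delta\le\frac12$. Choose $q^2=1+\delta/2$ and $\kappa=1$. Then $2A=2+3\delta$ and $B<2+2\delta$, so
$$\frac{2A}B-1>\frac\delta3,\qquad\ln q\ge1-\frac1q=\frac{\delta}{2q(q+1)}\ge\frac\delta5.$$
Suppose that
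$$n\ge\frac{10}\delta\ln\frac4\delta.\tag{22}$$
Then $q^{-n}\le\delta^2/16$, which gives (21). Also $q^{1-n}<\delta/3$, which gives (20).

If $\delta\ge10n^{-1}\ln n$, then $4/\delta\le n$ and (22) holds. This proves (ii).

If $\delta\ge7J\,2^{-J/2}$, then $J\ge16$. Take $r=\lfloor(J-4)/2\rfloor$ and $n=3\cdot2^r$, so that $n\ge\frac12\,2^{J/2}$. Since $4/\delta\le2^{J/2}$, the right side of (22) is at most $\frac57(\ln2)\,2^{J/2}<n$. Theorems 2 and 3 complete the proof. $\square$

In particular, a step $\tau\le1$ makes (2) converge for all problems (3) in all dimensions if and only if $\tau\le\frac12$.

*Remark.* In [11], Hájek's problem carries two further conditions:

a) No row of $(a_{jh})$ is majorized componentwise by a convex combination of the other rows.

b) The vertices $e_j$ of $\mathscr P_J$ cannot be split into two nonempty classes so that $g(e_i)^T(e_j-e_i)\le0$ for all $e_i$ in the first class and all $e_j$ in the second.

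Theorem 1 does not need them, and the examples of Theorem 3 with $r\ge1$ can be made to satisfy them. For a), add a small multiple of $\sum_j(1+\lambda_j)^{1/2}$ to $\varphi$, and extend it as $\sum_j(1+p_j)^{1/2}$.

For b), write $\xi^j=\xi(e_j)$. Suppose first that a splitting has the forbidden property for the function $-\frac12|\xi|^2$, that is, $(\xi^i)^T\xi^j\ge|\xi^i|^2$ for all such $i,j$. An interior point $p$ of $\mathscr Q$ satisfies $\sum_ip_i\xi^i=-\sum_jp_j\xi^j$, the sums running over the two classes. Hence
$$0\ge\sum_{i,j}p_ip_j(\xi^i)^T\xi^j\ge\sum_{i,j}p_ip_j|\xi^i|^2,$$
and the whole first class lies in $\mathscr Q$. Every other splitting thus has a pair with a strictly positive derivative. This remains true for (15) if we first scale $\xi$ down and then take $\sigma$ small.

Each base vertex of $\mathscr Q$ misses $r+1\ge2$ facets, so only the apex $v_n$ can be a vertex of $\mathscr P_J$. If it forms the first class, the forbidden property says that it maximizes $f$. But (13) with $x_i=v_i$ gives $\tau g(v_n)^T(v_0-v_n)=\|v_0-v_n\|_{v_n}^2>0$. This sign survives the later small changes of the weights, and the last term of (15) is constant on $\mathscr Q$. So b) holds.

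**7.** For the classical step $\tau=1$, a direct choice of parameters gives smaller dimensions.

Take $n=12$, $r=2$, $q=1.2$ and $\kappa=1.19$ in Theorem 2. Then $A=1.56$, $B<3$ and $\varepsilon=1.2^{-11}<0.135$, so
$$(1+\kappa)A=3.4164>3.405>(1+\varepsilon)B.$$
Hence (2) has a persistent attracting cycle of period 12 for some problem (3), for every $J\ge7$, and also on a plane 12-gon. Under (B), every directional second derivative $-\frac14\sum(\nabla\ell_h^Te)^2\ell_h^{-3/2}$ is concave in $x$. The planar example therefore shows that Theorem 3 of [11] does not extend to the scheme (2) in two variables.

Next take $n=48$, $r=4$ and $q=1.1$ in Theorem 3. Then $A=1.79$, $\gamma>0.19$ and $\beta=\frac1{11}$, so
$$\varepsilon=1.1^{-48}<0.011<0.017<\beta\gamma.$$
Hence for every $J\ge12$ there is a problem (3), satisfying a) and b), on which Hájek's method has a cycle of period 49 with all coordinates of all iterates positive.

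We do not claim that the interior cycles are attracting. We also leave open the exact constant in the exponent of Theorem 4 (i), and the convergence of (2) with $\tau=1$ for $3\le J\le6$.

## References

[1] *A. Ben-Tal, A. Nemirovski:* On polyhedral approximations of the second-order cone, Math. Oper. Res., *26* (2001), p. 193–205.

[2] *H. Erdoğan, J. A. Fessler:* Monotonic algorithms for transmission tomography, IEEE Trans. Med. Imaging, *18* (1999), p. 801–814.

[3] *J. Hájek:* Minimalisace nákladů při dosažení předepsané přesnosti současně u několika odhadů, Apl. mat., *7* (1962), p. 405–425. (Quoted after [11].)

[4] *F. Jarre, Ph. L. Toint:* Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program., *158* (2016), p. 23–34.

[5] *V. Kaibel, K. Pashkovich:* Constructing extended formulations from reflection relations, IPCO 2011, Lecture Notes in Comput. Sci., *6655*, p. 287–300.

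[6] *S. P. Karimireddy, S. U. Stich, M. Jaggi:* Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413 (2018).

[7] *J. D. Lee, Y. Sun, M. A. Saunders:* Proximal Newton-type methods for minimizing composite functions, SIAM J. Optim., *24* (2014), p. 1420–1443.

[8] *E. S. Levitin, B. T. Polyak:* Constrained minimization methods, USSR Comput. Math. Math. Phys., *6* (1966), No. 5, p. 1–50.

[9] *W. F. Mascarenhas:* On the divergence of line search methods, Comput. Appl. Math., *26* (2007), p. 129–169.

[10] *L. Modica, S. Mortola:* Un esempio di Γ-convergenza, Boll. Un. Mat. Ital. B (5), *14* (1977), p. 285–299.

[11] *J. Žáčková (Dupačová):* On maximizing a concave function subject to linear constraints by Newton's method, Apl. mat., *13* (1968), p. 339–355.

## Summary

Newton's method with a constant step $\tau\in(0,1]$, projected in the Hessian norm, is applied to a strictly concave sum of square roots of positive linear forms on a simplex with $J$ vertices. It converges for all such data and all starting points if $\tau\le\frac12+2^{-6J-6}$. If $\tau\ge\frac12+7J\,2^{-J/2}$, it has attracting cycles for an open set of data, and for suitable data it cycles without meeting the boundary. For the unit step, attracting cycles occur for every $J\ge7$, and interior cycles of Hájek's method for every $J\ge12$.
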